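# A Short Proof That the Bethe Approximation Counts Independent Sets in Graphs of Large Girth

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $Z$ be the number of independent sets in a graph with $n$ vertices, maximum degree $d$ and girth $g$, and let $Z_B$ be its Bethe approximation at a fixed point of Belief Propagation (BP). Chandrasekaran, Chertkov, Gamarnik, Shah and Shin proved that $Z/Z_B=1+O(n^{-\gamma})$ when $g>8d\log_2 n$, where $\gamma=4\big(g/(8d\log_2 n)-1\big)$. Their proof uses the loop series and a theorem on cycle covers of bridgeless graphs.

We give an elementary proof that uses neither. It adds the edges one at a time and estimates each step by a recursion on a tree. The resulting bound, $|\ln(Z/Z_B)|\le 14n^3(2/3)^g$, is stronger and does not involve the degree. Under the same girth hypothesis, unmodified BP converges, so it serves as the counting algorithm.

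Finally, the same argument shows that $|\ln(Z/Z_B)|$ has bounded expectation on a random 3-regular graph, without assuming the Shortest Cycle Cover Conjecture.

## 1 Introduction

Counting the independent sets of a graph is #P-complete. A widely used heuristic is to run Belief Propagation and evaluate the Bethe free energy at the resulting messages. This raises two questions: whether the messages converge, and how far the estimate $Z_B$ is from the true count $Z$.

The main result of Chandrasekaran, Chertkov, Gamarnik, Shah and Shin [6] is that this approach gives a deterministic approximate counting algorithm for graphs of girth larger than $8d\log_2 n$, for any maximum degree $d$. Its core is their Theorem 3, the error bound quoted in the abstract. The purpose of this paper is to give a simpler proof of that result.

### 1.1 Prior Work

The only earlier proof that we know is the one in [6]. It starts from the loop series of Chertkov and Chernyak [8], which expands $Z/Z_B$ over all subgraphs without vertices of degree one. Each subgraph is split at its bridges, and the pieces are covered by cycles using the four-fold cover theorem of Bermond, Jackson and Jaeger [4]. The bridges are then reattached to form "apples", which are weighted and counted. A separate gradient method finds the fixed point. For random 3-regular graphs, [6] bounds $|\ln(Z/Z_B)|$ in probability, assuming the Shortest Cycle Cover Conjecture of Alon and Tarsi [1].

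Our proof combines two existing ideas. The first is correlation decay on trees, applied to counting independent sets by Bandyopadhyay and Gamarnik [2] and by Weitz [14]. Sinclair, Srivastava and Yin [11] showed that the growth rate of the tree can take the place of its maximum degree. Tatikonda and Jordan [12] used such trees to study the convergence of BP, and Ihler [10] used them to bound the error in BP marginals.

The second idea is to compensate for a deleted edge by placing BP messages at its endpoints. Choi and Darwiche [9] did this and expressed the Bethe approximation through one correction factor per deleted edge, though without a bound in terms of girth. The reparameterization of Wainwright, Jaakkola and Willsky [13] is related.

The closest argument in outline is that of Bayati and Nair [3], who treat matchings in graphs of large girth by telescoping over edges. They delete edges without compensation, so all terms of their approximation have to be estimated again at each step. With compensation, a single fixed point serves all the intermediate graphs, and each step involves only the two endpoints of one edge.

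### 1.2 Our Results

For every graph $G=(V,E)$ and every BP fixed point, we prove (Theorem 3)

$$
|\ln Z-\ln Z_B|\le 27\,n\,|E|\,(2/3)^{g}.
$$

When $g>8d\log_2 n$, this gives the theorem of [6] with $n^{-1-\gamma}$ in place of $n^{-\gamma}$. It also gives error $O(n^{-1/2})$ whenever $g\ge 6\log_2 n$, whatever the degrees.

The proof consists of Lemmas 1, 4 and 5 and invokes no outside theorem. It rests on three observations:

- An error shrinks by a factor of at least $9/4$ each time it passes along an edge of a tree.
- A ball that is a tree has at most $n$ leaves.
- Adding an edge $uv$ does not affect the independent sets that avoid both $u$ and $v$.

The first two also show that BP converges when $g>8d\log_2 n$, which gives the counting algorithm (Theorem 2 and Section 4.1). The gradient method of [6], which converges on arbitrary graphs, is a separate result that we neither use nor reprove.

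As a by-product, we obtain the conclusion of [6] on random 3-regular graphs unconditionally (Theorem 6). Fluctuations of $Z$ on random regular graphs can also be studied by small subgraph conditioning, as in the much more general work of Chen, Wang and Zhang [7]. We claim no priority for the statement of Theorem 6 and include it for its short proof.

### 1.3 Organization

Section 2 defines BP and $Z_B$ and proves the contraction estimate. Section 3 treats the algorithm. Section 4 proves the main theorem, by an argument that depends only on Section 2. Section 5 treats random 3-regular graphs.

## 2 Background

Throughout, $G=(V,E)$ is a finite simple graph with $n$ vertices, maximum degree $d\ge1$ and girth $g$, where $g=\infty$ for a forest. We write $\mathcal N(v)$ for the set of neighbors of $v$ and $d(v)$ for its degree. Empty products equal $1$, and

$$
\theta=4/9 .
$$

### 2.1 Belief Propagation (BP)

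BP keeps a number $m^t_{u\to v}$ on each directed edge. In the notation of [6], this number is the ratio $m^t_{u\to v}(1)/m^t_{u\to v}(0)$. Starting from $m^0\equiv1$, the update is

$$
m^{t+1}_{u\to v}=\frac1{1+\prod_{w\in\mathcal N(u)\setminus v}m^t_{w\to u}}. \tag{1}
$$

A *BP fixed point* is a nonnegative vector $m$ that (1) leaves unchanged. One exists by Brouwer's theorem. The entries of every fixed point and every iterate are at most $1$, and hence at least $1/2$.

Given a fixed point $m$, the BP marginals $\tau_v\in(0,1/2]$ are defined by

$$
1-\tau_v=\frac1{1+\prod_{u\in\mathcal N(v)}m_{u\to v}}. \tag{2}
$$

For an edge $uv$, put $a=m_{u\to v}$, $b=m_{v\to u}$ and $s=a+b-ab$. Equations (1) and (2) give $\tau_u/(1-\tau_u)=b(1-a)/a$. Thus $1-\tau_u=a/s$, and symmetrically $1-\tau_v=b/s$. It follows that

$$
1-\tau_u-\tau_v=\frac{ab}{s}=m_{u\to v}(1-\tau_v)\ge\frac14 . \tag{3}
$$

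### 2.2 Bethe Approximation

The Bethe free energy [15] at $\tau$ is

$$
F(\tau)=\sum_{v}\big[\tau_v\ln\tau_v-(d(v)-1)(1-\tau_v)\ln(1-\tau_v)\big]+\sum_{uv\in E}(1-\tau_u-\tau_v)\ln(1-\tau_u-\tau_v).
$$

**Definition 1.** The *Bethe approximation* at the fixed point $m$ is $Z_B=e^{-F(\tau)}$.

(The preprint of [6] omits the minus sign in its definition, but uses this value in its calculations. For a single edge, $F(\tau)=-\ln3$.)

Each logarithm in $F$ has a coefficient that is affine in $\tau$. The terms multiplied by $\tau_v$ add up to

$$
\ln\frac{\tau_v}{1-\tau_v}-\sum_{u\in\mathcal N(v)}\ln\frac{1-\tau_u-\tau_v}{1-\tau_v},
$$

which is zero by (2) and (3). The remaining terms give

$$
Z_B=\prod_{v\in V}\frac1{1-\tau_v}\ \prod_{uv\in E}\frac{(1-\tau_u)(1-\tau_v)}{1-\tau_u-\tau_v}. \tag{4}
$$

### 2.3 Contraction on Trees

**Lemma 1.** *Let $T$ be a finite rooted tree and $L$ a set of its leaves. Suppose that two labelings $p,q$ of its nodes by numbers in $[1/2,1]$ both satisfy*

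$$
x_w=\frac1{1+\lambda_w\prod_{c\text{ child of }w}x_c}\qquad\text{for all }w\notin L, \tag{5}
$$

*with the same $\lambda_w\in[0,1]$. Then*

$$
|p_{\rm root}-q_{\rm root}|\le\sum_{w\in L}\theta^{\operatorname{depth}(w)}\,|p_w-q_w| .
$$

*Proof.* For $r\in[0,1]$ and $a,b\in[1/2,1]$,

$$
\left|\frac1{1+ra}-\frac1{1+rb}\right|\le\frac{r}{(1+r/2)^2}\,|a-b|\le\theta\,|a-b| .
$$

Changing the children's labels one at a time therefore gives $|p_w-q_w|\le\theta\sum_c|p_c-q_c|$ for $w\notin L$. Apply this repeatedly, starting at the root. $\square$

## 3 Computing the Bethe Approximation

### 3.1 Algorithm Description

Run (1) for $t$ rounds and output $\widehat Z(m^t)$, where

$$
\widehat Z(y)=\frac{\prod_{v}\big(1+\prod_{u\in\mathcal N(v)}y_{u\to v}\big)}{\prod_{uv\in E}\big(y_{u\to v}+y_{v\to u}-y_{u\to v}\,y_{v\to u}\big)} .
$$

A round takes $O(n+|E|)$ arithmetic operations. In the notation of Section 2.1, the factor of the edge $uv$ in (4) is $1/s$. Hence $\widehat Z(m)=Z_B$ at a fixed point.

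### 3.2 Properties of the Algorithm

**Theorem 2.** *Let $m$ be a BP fixed point, and let $k\ge0$ be an integer with $2k+2\le g$. For every $t\ge k$,*

$$
\|m^{t}-m\|_\infty\le n\theta^k\,\|m^{t-k}-m\|_\infty
\qquad\text{and}\qquad
|\ln\widehat Z(m^t)-\ln Z_B|\le n|E|\,\theta^k .
$$

*In particular, if $n\theta^k<1$, then the fixed point is unique and BP converges to it.*

*Proof.* Fix a directed edge $u\to v$. Consider the tree of non-backtracking walks of length at most $k$ that start at $u$ and do not step first to $v$. Label a walk of length $j$ by $m^{t-j}_{w\to w'}$ and by $m_{w\to w'}$, where $w$ is its last vertex and $w'$ the previous one ($w'=v$ at the root). Both labelings satisfy (5) with $\lambda\equiv1$ at depths less than $k$. Since $2k<g$, the walks of length $k$ have distinct endpoints, so there are at most $n$ of them. Lemma 1 gives the first inequality.

In particular, each of the $2|E|$ messages is within $n\theta^k/2$ of its value in $m$. On $[1/2,1]^{2|E|}$, each partial derivative of $\ln\widehat Z$ is a difference of two numbers in $[0,1]$. This gives the second inequality.

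If $n\theta^k<1$, the first inequality shows that $m^t\to m$. As $m$ was an arbitrary fixed point, it is the only one. $\square$

## 4 Correctness of $Z_B$ for Large Girth

**Theorem 3.** *For every graph $G$ and every BP fixed point,*

$$
|\ln Z-\ln Z_B|\le27\,n\,|E|\,(2/3)^g. \tag{6}
$$

*In particular, if $g>8d\log_2n$ and $\gamma=4\left(\frac{g}{8d\log_2n}-1\right)$, then*

$$
\left|\frac Z{Z_B}-1\right|=O(n^{-1-\gamma})
$$

*with an absolute implied constant. For a forest, both statements mean that $Z=Z_B$.*

### 4.1 Proof of Theorem 3

For a set of edges $H\subseteq E$, we replace each edge outside $H$ by its two messages. That is, we give each vertex the activity

$$
\lambda^H_v=\prod_{u:\ uv\in E\setminus H}m_{u\to v}\ \le1,
$$

and give each independent set $I$ of $(V,H)$ the weight $\prod_{v\in I}\lambda_v^H$. Let $Z_H$ be the total weight, and let $\mathbb P_H$ choose $I$ with probability proportional to its weight. By (2),

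$$
Z_\emptyset=\prod_v\frac1{1-\tau_v},\qquad Z_E=Z. \tag{7}
$$

For $S\subseteq V$, write

$$
p_H(v,S)=\mathbb P_H(v\notin I\mid I\cap S=\emptyset).
$$

Removing $v$ from a set does not decrease its weight, so $p_H(v,S)\ge1/2$.

**Definition 2.** The *local error* $\delta_v$ is the maximum of $|p_H(v,S)-(1-\tau_v)|$ over all $H\subseteq E$ and all $S$ that are either empty or equal to $\{u\}$ with $uv\in E\setminus H$.

The next two lemmas are proved in Sections 4.2 and 4.3.

**Lemma 4.** *If $k\ge0$ is an integer with $2k+2\le g$, then $\delta_v\le n\theta^k/2$ for every $v$.*

**Lemma 5.** *For every graph, $\ |\ln Z-\ln Z_B|\le8\sum_{uv\in E}(\delta_u+\delta_v)$.*

Together they give $|\ln Z-\ln Z_B|\le 8n|E|\theta^k$. For a forest, let $k\to\infty$. Otherwise take $k=\lfloor g/2\rfloor-1$. Then $\theta^k\le(2/3)^{g-3}$, and (6) follows.

Now suppose that $g>8d\log_2n$. We have $n^{-\gamma}=n^4\,2^{-g/(2d)}$, $|E|\le n^2/2$ and $2/3<2^{-1/(2d)}$. Hence the right side of (6) is at most $14n^{-1-\gamma}\le7$. Since $e^x-1=O(|x|)$ for $|x|\le7$, Theorem 3 follows. $\square$

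*The counting algorithm.* If $8d\log_2n<g<\infty$, the same $k$ satisfies $n\theta^k\le\frac{27}{8}n^{-3}<1$. By Theorems 2 and 3, BP converges to its unique fixed point, and after any $t\ge g/2$ rounds

$$
\widehat Z(m^t)=\big(1+O(n^{-1-\gamma})\big)\,Z .
$$

On a forest the output is exact after $n$ rounds, because the tree in the proof of Theorem 2 has no node at depth $n$.

### 4.2 Proof of Lemma 4

Fix $H$ and $S$ as in Definition 2. Let $T$ be the subgraph of $(V,H)$ induced by the vertices within $H$-distance $k$ of $v$. Since $2k+1<g$, it is a tree, which we root at $v$. It is disjoint from $S$: if $uv\in E\setminus H$, then any path from $v$ to $u$ in $H$ has length at least $g-1>k$.

By averaging, it therefore suffices to estimate the probability of $v\notin I$ conditioned on each possible value of $I\setminus V(T)$. The conditional law is the weighted model on $T$, except that some vertices at depth $k$ are forbidden, that is, have activity $0$.

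Let $p_w\in[1/2,1]$ be the probability that $w$ is unoccupied in the model with these activities on the subtree rooted at $w$. Then $p_v$ is the probability we want. For $w$ at depth less than $k$, the odds that $w$ is occupied in its subtree are $\lambda^H_w\prod_c p_c$, where $c$ ranges over its children. So $p$ satisfies (5) with $\lambda=\lambda^H$ at these depths.

Next put $q_v=1-\tau_v$, and put $q_w=m_{w\to w'}$ when $w$ has parent $w'$. By (1) and (2), $q$ satisfies the same equations. Indeed, let $w$ have depth less than $k$, and let $c$ be a neighbor of $w$ in $G$ other than its parent. If $cw\in H$, then $c$ is a child of $w$ and $m_{c\to w}=q_c$. The messages $m_{c\to w}$ with $cw\notin H$ multiply to $\lambda_w^H$.

There are at most $n$ vertices at depth $k$, and $|p_w-q_w|\le1/2$ at each of them. Lemma 1 gives $|p_v-q_v|\le n\theta^k/2$. $\square$

### 4.3 Proof of Lemma 5

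Let $uv\in E\setminus H$ and $H'=H\cup\{uv\}$, and let $A$ be the event that $u\notin I$ and $v\notin I$. The two models have the same independent sets avoiding $u$ and $v$, with the same weights. Hence

$$
\frac{Z_{H'}}{Z_H}=\frac{\mathbb P_H(A)}{\mathbb P_{H'}(A)} .
$$

The numerator

$$
\mathbb P_H(A)=p_H(u,\emptyset)\,p_H(v,\{u\})
$$

is within $\delta_u+\delta_v$ of $(1-\tau_u)(1-\tau_v)$. In $H'$ the vertices $u$ and $v$ cannot both be occupied, so the denominator

$$
\mathbb P_{H'}(A)=p_{H'}(u,\emptyset)+p_{H'}(v,\emptyset)-1
$$

is within $\delta_u+\delta_v$ of $1-\tau_u-\tau_v$.

All four numbers are at least $1/4$. For $1-\tau_u-\tau_v$ this is (3), and each of the other three is a product of two factors that are at least $1/2$. The logarithm is $4$-Lipschitz on $[1/4,1]$, so

$$
\left|\ln\frac{Z_{H'}}{Z_H}-\ln\frac{(1-\tau_u)(1-\tau_v)}{1-\tau_u-\tau_v}\right|\le8(\delta_u+\delta_v).
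$$

Start from $H=\emptyset$, add the edges in any order, and sum these inequalities. By (4) and (7), the lemma follows. $\square$

## 5 Correctness of $Z_B$ for Random 3-Regular Graphs

Lemma 5 makes no assumption on the girth. We now apply it with a finer estimate of the local errors.

**Theorem 6.** *Let $n\ge4$ be even, and let $G$ be a uniformly random simple 3-regular graph on $n$ vertices. There is an absolute constant $C$ such that*

$$
\mathbb E\,\sup_m|\ln Z-\ln Z_B|\le C,
$$

*where $m$ ranges over the BP fixed points. In particular, for $0<\varepsilon<1$, we have $|\ln Z-\ln Z_B|\le C/\varepsilon$ with probability at least $1-\varepsilon$.*

### 5.1 Proof of Theorem 6

A *lasso* of length $\ell$ from $v_0$ is a walk $v_0,\dots,v_\ell$ in $G$ such that $v_0,\dots,v_{\ell-1}$ are distinct and $v_\ell\in\{v_0,\dots,v_{\ell-3}\}$. Its edges form an apple in the sense of [6]. Let $N_\ell$ be the total number of lassos of length $\ell$. The following lemma is proved in Section 5.2.

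**Lemma 7.** *For every graph and every BP fixed point, $\ |\ln Z-\ln Z_B|\le9d\sum_\ell N_\ell\,\theta^\ell$.*

To bound $\mathbb E N_\ell$, give each vertex three half-edges and pair the $3n$ half-edges uniformly at random. The resulting multigraph is simple with probability at least an absolute constant $c_0>0$, and conditioned on being simple it is uniform [5].

A non-backtracking walk of length $\ell\le n$ is specified by its first vertex and its choices of outgoing half-edges, in $3n\cdot2^{\ell-1}$ ways. Reveal the pairing along the walk. If its first $\ell$ vertices are distinct, the last step returns to one of them with probability

$$
\frac{\ell+1}{3n-2\ell+1}\le\frac{\ell+1}{n}.
$$

Thus $\mathbb EN_\ell\le3(\ell+1)2^{\ell-1}/c_0$ in the uniform simple graph. Since $2\theta<1$, the sum in Lemma 7 has bounded expectation. Markov's inequality gives the last assertion. $\square$

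### 5.2 Proof of Lemma 7

We replace the ball in Lemma 4 by Weitz's recursion [14]. Fix $v$, and let $H$ and $S_0$ be a pair allowed by Definition 2.

Suppose that $w\notin S$, and list the $H$-neighbors of $w$ as $c_1,\dots,c_r$, possibly omitting some that lie in $S$. Given $I\cap S=\emptyset$, the odds that $w$ is occupied are

$$
\lambda_w^H\;\mathbb P_H\big(c_1,\dots,c_r\notin I\ \big|\ I\cap(S\cup\{w\})=\emptyset\big).
$$

The chain rule therefore gives

$$
p_H(w,S)=\frac1{1+\lambda^H_w\prod_{i}p_H(c_i,S_i)},\qquad S_i=S\cup\{w,c_1,\dots,c_{i-1}\}. \tag{8}
$$

Build a tree with root $(v,S_0)$ as follows. A node $(w,S)$ with $w\in S$ is a *blocked* leaf. Any other node has the children $(c_i,S_i)$, where we omit from the list only the vertex of its parent. The sets grow strictly along each branch, so the tree is finite.

By (8), the labels $p_H(w,S)$ satisfy (5) away from the blocked leaves. So do the labels $q$ defined from the messages as in Section 4.2. Lemma 1 gives

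$$
|p_H(v,S_0)-(1-\tau_v)|\le\frac12\sum_{\text{blocked leaves}}\theta^{\operatorname{depth}} .
$$

A blocked leaf at depth $j$ corresponds to a non-backtracking walk $v=v_0,\dots,v_j$ in $H$ with $v_0,\dots,v_{j-1}$ distinct. If $v_j$ repeats an earlier vertex, this walk is a lasso. Otherwise $v_j$ entered the set $S$ in one of two ways:

- It belongs to $S_0$. Then $v_0v_j\in E\setminus H$, and so $j\ge2$.
- It was listed before $v_i$ among the neighbors of $v_{i-1}$, for some $1\le i\le j-1$.

In both cases $v_j$ is adjacent in $G$ to one of $v_0,\dots,v_{j-2}$, so one more step produces a lasso. Distinct blocked leaves give distinct lassos, since the walk of one leaf is never an initial segment of the walk of another. Hence

$$
\delta_v\le\frac1{2\theta}\sum_{\text{lassos from }v}\theta^{\operatorname{length}} .
$$

Lemma 5 now gives $|\ln Z-\ln Z_B|\le8d\sum_v\delta_v\le9d\sum_\ell N_\ell\theta^\ell$. $\square$
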